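# Boosting Causal Additive Models with Weak Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kertel and Klein showed that $L^2$-boosting consistently estimates the order of a causal additive model whose functions lie in the reproducing kernel Hilbert space of a Gaussian kernel. This space contains no nonzero linear function, so every edge is identifiable, however weak it is. We ask how strong the edges must be before $N$ observations reveal their directions. Over a ball of radius $R$ the answer is $\kappa R(\log N)^{-3/4}$, with an explicit constant $\kappa$ that does not depend on the number $p$ of variables. Above this threshold, boosting with $N$ steps recovers the graph. Below it, no method beats a random guess among the $p!$ orderings in the worst case. Stopping after $N^a$ steps with $a<1$ raises the threshold by exactly the factor $a^{-3/4}$. Without any condition on the strength of the edges, boosting estimates the structural equations uniformly at the rate $(\log N)^{-3/4}$, which is minimax optimal.

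## 1 Introduction

Causal discovery aims to learn from observational data how a system responds to interventions. For a Structural Equation Model (SEM) with additive Gaussian noise, this is possible when the structural functions are non-linear (Peters et al., 2014). It is in general impossible when they are linear. The amount of data required therefore depends on how close the model is to a linear one.

Existing guarantees are of two kinds. Pointwise results fix the model and let $N\to\infty$, as Kertel and Klein (2024) do for boosting. Quantitative results assume a separation. Bühlmann et al. (2014) and Jakobsen et al. (2022) require the score gap between true and wrong structures to be of larger order than $N^{-1/2}$, and Zhu et al. (2023) assume a margin of non-linearity. Some restriction is needed, since faithfulness alone does not permit uniform consistency (Robins et al., 2003). Related questions have been studied for nearly Gaussian independent components (Sokol et al., 2014) and for confidence intervals in the presence of weak edges (Zhao, 2026).

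In the model of Kertel and Klein, non-linearity is not a separate assumption. Their functions lie in the Reproducing Kernel Hilbert Space (RKHS) of a Gaussian kernel, and they note that such functions are automatically non-linear (Minh, 2010). This suggests a question that, to our knowledge, has not been asked. *If we know only that the functions lie in an RKHS ball, how strong must the edges be for their directions to be learnable, and does boosting reach that limit?*

We obtain the following answers.

- Theorem 1 determines the threshold $\kappa R(\log N)^{-3/4}$, including its constant, for every $p$. Boosting with $N$ steps attains it.
- Theorem 2 determines the exact threshold of boosting with $N^a$ steps for $a<1$. In the worst case, the stopping rule analyzed by Kertel and Klein needs more than the square of the optimal sample size.
- Theorem 3 shows that boosting is uniformly consistent for the structural equations over the whole ball. Its rate $(\log N)^{-3/4}$ cannot be improved, although the rate is polynomial when the ordering is known.

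The exponent has a simple explanation. The squared RKHS norm of $f$ dominates a multiple of $\int f^2$. Imitating a line of slope $b$ on $[-L,L]$ thus costs a squared norm of order $b^2L^3$, and the sample explores a window with $L$ of order $\sqrt{\log N}$.

Section 2 introduces the model, and Section 3 collects facts on boosting and the RKHS. Section 4 contains the main results, and Section 5 concludes. The auxiliary results are proved in the Appendix.

## 2 Causal Discovery

For a permutation $\pi$ of the nodes, let $\varpi_\pi(k)=\{j:\pi(j)<\pi(k)\}$. A *Gaussian SEM with ordering $\pi$* is a system
$$X_k=f_k(\mathbf X_{\varpi_\pi(k)})+\varepsilon_k,\qquad k=1,\dots,p,$$
with measurable $f_k$ and independent $\varepsilon_k\sim\mathcal N(0,\sigma_k^2)$, $\sigma_k>0$. We write $F=(f_1,\dots,f_p)$ and $\|F\|_\square=\max_k\sup_{[-1,1]^p}|f_k|$.

We call the SEM *$B$-regular* if $f_k=\alpha_k+\sum_jf_{kj}(x_j)$, where $|\alpha_k|$, $|f_{kj}(0)|$, the Lipschitz constants of the $f_{kj}$, $\sigma_k$ and $1/\sigma_k$ are all at most $B$.

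### 2.1 Identifiability and Edge Strength

Fix $p\ge2$, $\varsigma>0$, $R>0$ and $0<\sigma_-<\sigma_+$. Let $H$ be the RKHS of $K(x,x')=\exp(-(x-x')^2/(2\varsigma))$ on $\mathbb R$.

**Assumption 1.** The data are $N$ independent draws $\mathbf x_1,\dots,\mathbf x_N$ from a Gaussian SEM $\theta$ with $f_k=\sum_jf_{kj}(x_j)$, $\|f_{kj}\|_H\le R$ and $\sigma_k\in[\sigma_-,\sigma_+]$.

Let $\Theta$ be the set of these models, and let $P_\theta$ be the law of $\mathbf X$. The graph $G(\theta)$ has the edge $j\to k$ if $f_{kj}\ne0$. Its topological orderings form the set $\Pi(\theta)$.

**Definition 1.** The *strength* of a function is
$$|f|_*=\tfrac12\max_{x,x'\in[-1,1]}|f(x)-f(x')|.$$
The class $\Theta(\delta)$ consists of those $\theta\in\Theta$ with $|f_{kj}|_*\ge\delta$ on every edge.

The strength measures the size of a direct causal effect, not its non-linearity. For a linear function it is the absolute slope.

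### 2.2 Estimation of the Ordering

Let $\widehat f_{k,\pi}=\sum_{j\in\varpi_\pi(k)}\widehat f_{kj,\pi}$ be the boosting regression of $X_k$ on its predecessors, and let $\widehat F_\pi=(\widehat f_{k,\pi})_k$. The score of Kertel and Klein is
$$\widehat S(\pi)=\sum_{k=1}^p\log\widehat\sigma^2_{k,\pi},\qquad \widehat\sigma^2_{k,\pi}=\frac1N\sum_{i=1}^N\big(x_{ik}-\widehat f_{k,\pi}(\mathbf x_i)\big)^2 .$$
Let $\widehat\pi$ be any minimizer and put $\widehat F=\widehat F_{\widehat\pi}$. We prune by thresholding: $\widehat G$ contains the edge $j\to k$ if $j\in\varpi_{\widehat\pi}(k)$ and $|\widehat f_{kj,\widehat\pi}|_*>1/\log N$. None of these estimators uses $R$ or $\sigma_\pm$.

## 3 Background and Preliminaries

We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2)$ and $\|g\|_{(\sigma)}^2=\int g^2\varphi_\sigma$. On $\mathbb R^N$ we use $\langle y,y'\rangle_N=N^{-1}\sum_i y_iy'_i$, and we identify functions with their vectors of sample values. The Hellinger distance is given by $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $h^2\le\mathrm{KL}$ and does not increase under marginalization. Positive constants $c,C$ may change from line to line. They depend only on fixed parameters, never on $N$ or $\theta$.

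### 3.1 Boosting

For a set $S$ of predictors let $\Phi(\mathbf x)=(K(\cdot,x_j))_{j\in S}\in H^S$. An element $g\in H^S$ defines the additive function $\langle g,\Phi(\mathbf x)\rangle=\sum_jg_j(x_j)$. Put
$$\mathbf G=\frac1N\big(\langle\Phi(\mathbf x_i),\Phi(\mathbf x_{i'})\rangle\big)_{i,i'},\qquad \widehat T=\frac1N\sum_i\Phi(\mathbf x_i)\otimes\Phi(\mathbf x_i).$$
If $Z$ denotes evaluation at the sample, then $\mathbf G=ZZ^*$ and $\widehat T=Z^*Z$. Both have spectrum in $[0,p]$.

As in Kertel and Klein (2024), the base learner is kernel ridge regression with smoother $\mathbf G(\mathbf G+\lambda I)^{-1}$. Boosting starts at zero and takes $m$ steps of size $\upsilon$. Define
$$\omega(t)=1-\frac{\upsilon t}{t+\lambda},\qquad \psi(t)=t\,\omega(t)^{2m},\qquad W=\omega(\mathbf G)^m .$$
The residual vector for a response $y$ is $Wy$ (Bühlmann and Yu, 2003), and $0\preceq W\preceq I$. The fitted components are $\widehat f_j=N^{-1}\sum_i\alpha_iK(\cdot,x_{ij})$ with $\alpha=\upsilon(\mathbf G+\lambda I)^{-1}\sum_{l<m}\omega(\mathbf G)^ly$. Hence
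$$\|\widehat f_j\|_H\le\|\alpha\|_N\le m\|y\|_N/\lambda. \tag{1}$$
Since $\omega(t)\le e^{-ct}$ on $[0,p]$, we also have the usual bias bound (compare Raskutti et al., 2014)
$$\|Wg\|_N^2=\langle g,\psi(\widehat T)g\rangle\le C\|g\|^2_{H^S}/m. \tag{2}$$

### 3.2 Nearly Linear Functions in the RKHS

Differentiating the reproducing property gives
$$|f^{(n)}(x)|\le\|f\|_H\,(2^nn!/\varsigma^n)^{1/2},\qquad n\ge0. \tag{3}$$
In particular, all models in $\Theta$ are $B$-regular for one fixed $B$. For $\sigma>0$ define
$$r=\sqrt{1+4\sigma^2/\varsigma},\qquad\rho=\frac{r-1}{r+1},\qquad\mu_n=(1-\rho)\rho^n,$$
$$\kappa(\sigma)=\Big(\frac{9\pi}{2}\Big)^{1/4}\frac1{\sqrt\varsigma}\Big(\frac{\log(1/\rho)}{r}\Big)^{3/4}.$$
The $\mu_n$ are the known Mercer eigenvalues of $K$ under $\mathcal N(0,\sigma^2)$ (Zhu et al., 1998). We need the expansion of the identity function in the corresponding basis.

**Lemma 1.** There is an orthonormal basis $(e_n)_{n\ge0}$ of $L^2(\varphi_\sigma)$, with $e_n$ of parity $(-1)^n$, such that $(\sqrt{\mu_n}e_n)$ is an orthonormal basis of $H$. In $L^2(\varphi_\sigma)$ we have $x=\sum_nc_n\sqrt{\mu_n}e_n$, where $c_n=0$ for even $n$ and
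$$c_n^2=\varsigma r^{3/2}\,n\binom{2l}{l}4^{-l}\sim\varsigma r^{3/2}\sqrt{2n/\pi}\qquad\text{for }n=2l+1 .$$
Consequently $M_J:=(\sum_{n\le J}c_n^2)^{1/2}\sim\kappa(\sigma)^{-1}(J\log(1/\rho))^{3/4}$ as $J\to\infty$, uniformly in $\sigma$.

**Lemma 2.** Let $g$ be $B$-Lipschitz with $|g(0)|\le B$. Suppose that $\|g\|_{(\tau)}\le\nu\le1$ for some $\tau\in[1/B,B]$. Then $\sup_{[-1,1]}|g|\le C\nu^{2/3}$, and $\mathbb E\,g(X_j)^2\le C\nu^c$ under every $B$-regular SEM.

Both lemmas are proved in Appendix A. They determine how steep a nearly linear function in an RKHS ball can be.

**Lemma 3.**

1. Fix $\sigma$ and $B$. If $\|f\|_H\le B$ and $\|f-\ell\|_{(\sigma)}\le\nu$ for an affine function $\ell$ of slope $b$, then, uniformly in $f$ and $\ell$ as $\nu\to0$,
$$|b|\le(\kappa(\sigma)B+o(1))(\log\nu^{-2})^{-3/4}.$$
2. Put $b_J=R/M_J$ and $u_J=b_J\sum_{n\le J}c_n\sqrt{\mu_n}e_n$. Then $\|u_J\|_H=R$ and, uniformly in $\sigma\in[\sigma_-,\sigma_+]$ as $J\to\infty$,
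$$\|u_J-b_Jx\|^2_{(\sigma)}\le C\rho^J/J,\qquad |u_J|_*\sim b_J\sim\kappa(\sigma)R\,(J\log(1/\rho))^{-3/4}.$$

*Proof.* For 1, write $f=\sum w_n\sqrt{\mu_n}e_n$ with $\sum w_n^2\le B^2$. The intercept of $\ell$ has only even coefficients, so $\sum_{n\text{ odd}}\mu_n(w_n-bc_n)^2\le\nu^2$. The triangle inequality over $n\le J$ gives
$$|b|M_J\le B+\nu/\sqrt{\mu_J}.$$
Take the largest $J$ with $\mu_J\ge\nu^2\log(1/\nu)$. Then $\nu/\sqrt{\mu_J}\to0$ and $J\log(1/\rho)\sim\log\nu^{-2}$, and Lemma 1 gives the claim.

For 2, the squared error is $b_J^2\sum_{n>J}c_n^2\mu_n\le CJ^{-3/2}\sqrt J\rho^J$. Lemma 2 then gives $|u_J|_*=b_J+O(\rho^{J/3})$. ∎

## 4 Boosting DAGs with Weak Edges

### 4.1 Assumptions

Beyond Assumption 1 we only specify the tuning. No conditions on empirical eigenvalues or on the conditional laws in wrong orderings are needed.

**Assumption 2.** The parameters $\lambda>0$ and $\upsilon\in(0,1]$ are fixed, and $m=\lceil N^a\rceil$ for a fixed $a>0$.

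Throughout, $\gamma\in(0,1)$ is arbitrary and
$$\boxed{\;\delta_N=\kappa(\sigma_-)\,R\,(\log N)^{-3/4}.\;}$$

### 4.2 Main Theorem

**Theorem 1.**

1. Every estimator $\widetilde\pi$ of the ordering satisfies
$$\limsup_{N\to\infty}\ \inf_{\theta\in\Theta((1-\gamma)\delta_N)}\mathbb P_\theta\big(\widetilde\pi\in\Pi(\theta)\big)\le\frac1{p!}.$$
2. If $a\ge1$, then boosting satisfies
$$\lim_{N\to\infty}\ \inf_{\theta\in\Theta((1+\gamma)\delta_N)}\mathbb P_\theta\big(\widehat\pi\in\Pi(\theta),\ \widehat G=G(\theta)\big)=1 .$$

**Remark 1.** Equivalently, the sample size needed for edges of strength $\delta\to0$ satisfies $\log N\sim(\kappa(\sigma_-)R/\delta)^{4/3}$. For $\varsigma=\sigma_-=1$ the constant is $\kappa\approx1.03$. The lower bound uses $\sigma_-<\sigma_+$. With equal noise variances even linear models are identifiable (Peters and Bühlmann, 2014).

We prove part 1 in Section 4.2.1. Part 2 combines a population statement (Section 4.2.2) with a likelihood bound for boosting (Section 4.2.3).

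#### 4.2.1 Indistinguishable Orderings

*Proof of Theorem 1, part 1.* Choose $\sigma\in(\sigma_-,\sigma_+)$ with $\kappa(\sigma)>(1-\gamma)\kappa(\sigma_-)$. For this $\sigma$ let $J=\lceil\log N/\log(1/\rho)\rceil$ and $b=b_J$.

Let $P^0$ be the centered Gaussian law with all variances $\sigma^2$ and all correlations $b$. Under $P^0$, the regression of one coordinate on $d$ others has coefficients $bt_d$ and residual variance $\sigma^2(1-db^2t_d)$, where $t_d=1/(1+(d-1)b)$.

For each $\pi$ define a model $\theta_\pi$ as follows. A node $k$ with $d$ predecessors has this residual variance, and $f_{kj}=t_du_J$ for every $j\in\varpi_\pi(k)$. The graph is complete, so $\Pi(\theta_\pi)=\{\pi\}$. By Lemma 3, $\theta_\pi\in\Theta((1-\gamma)\delta_N)$ for large $N$, and
$$\mathrm{KL}(P^0\,\|\,P_{\theta_\pi})\le C\|u_J-bx\|_{(\sigma)}^2\le\frac{C}{N\log N}.$$
By Pinsker's inequality, the law of the sample under each $\theta_\pi$ is within $o(1)$ in total variation of its law under $P^0$. Under $P^0$, one of the $p!$ disjoint events $\{\widetilde\pi=\pi\}$ has probability at most $1/p!$. ∎

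#### 4.2.2 Wrong Orderings Require a Weak Edge

The next lemma is a finite-difference form of the leaf criterion of Rolland et al. (2022). It is proved in Appendix B.

**Lemma 4.** Let $P$ be a $B$-regular SEM on at most $p$ nodes, with components $f_{kj}$. Let $Q$ be a Gaussian SEM on the same nodes whose last node is $s$, and suppose that $h(P,Q)\le\eta$. There is a $\tau=\tau(B,p)>0$ such that, for every $k\ne s$, some affine function $\ell_k$ with coefficients bounded by $C$ satisfies
$$\|f_{ks}-\ell_k\|_{(\tau)}\le C\eta .$$
If all components are bounded by $B$ and $\sigma_s\ge\sigma_-$, then every $\tau<\sigma_-$ is admissible, with $C$ depending on $\tau$.

**Proposition 1.** Let $\theta\in\Theta$, and let $Q$ be a Gaussian SEM with ordering $\pi\notin\Pi(\theta)$ and $h(P_\theta,Q)\le\eta$. Then $G(\theta)$ has an edge of strength at most
$$(\kappa(\sigma_-)R+o(1))(\log\eta^{-2})^{-3/4},$$
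uniformly in $\theta$ and $Q$ as $\eta\to0$.

*Proof.* Let $s$ be the last node in $\pi$ that has a child $k$ preceding it, and let $V=\varpi_\pi(s)\cup\{s\}$. No node outside $V$ has a child in $V$. Hence the marginal of $P_\theta$ on $V$ is the SEM formed by the equations of $V$. The marginal of $Q$ on $V$ is a Gaussian SEM with last node $s$.

Fix $\tau<\sigma_-$. Lemma 4 gives $\|f_{ks}-\ell_k\|_{(\tau)}\le C\eta$. By Lemmas 2 and 3,
$$|f_{ks}|_*\le|\ell_k|_*+C\eta^{2/3}\le(\kappa(\tau)R+o(1))(\log\eta^{-2})^{-3/4}.$$
The claim follows since $\kappa$ is continuous and $\tau<\sigma_-$ was arbitrary. ∎

#### 4.2.3 Boosting above the Threshold

To obtain the exact constant we must resolve squared Hellinger distances of order $N^{-1+o(1)}$. Estimating each residual variance to accuracy $N^{-1/2}$ would not suffice. We therefore treat differences of scores as log-likelihood ratios.

**Proposition 2.** There are constants $C,C_1\ge1$ such that, for large $N$ and every $\theta\in\Theta$, the following holds with probability at least $1-C/N$. For each $\pi\in\Pi(\theta)\cup\{\widehat\pi\}$ there is a Gaussian SEM $Q$ with ordering $\pi$ and noise variances at most $C$, whose structural functions $F^Q$ are polynomials of degree at most $d=\lceil C_1\log N\rceil$, such that
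$$\|F^Q-\widehat F_\pi\|_\square\le\frac p{N^2},\qquad h(P_\theta,Q)^2\le\eta_N^2:=C\Big(\frac1m+\frac{\log^3N}N\Big).$$

**Lemma 5.** Let $P$ be a $B$-regular SEM with structural functions $F$. Suppose that each component is a linear function plus a function of $H$-norm at most $B$. Let $Q$ be a Gaussian SEM with the same ordering, noise variances at most $B$, and polynomial structural functions of degree at most $d\ge1$. Then
$$\min\{1,\|F-F^Q\|_\square\}\le Cd^p\big(h(P,Q)+2^{-d}\big).$$

These are proved in Appendices C and B, respectively. On the event of Proposition 2 they give
$$\|\widehat F_\pi-F\|_\square\le N^{-c}\qquad\text{for all }\pi\in\Pi(\theta). \tag{4}$$

*Proof of Theorem 1, part 2.* We allow any $a>0$, so that $\log\eta_N^{-2}\sim\min(a,1)\log N$. Suppose that the event of Proposition 2 holds and $\widehat\pi\notin\Pi(\theta)$. By Proposition 1, some edge has strength at most $(1+o(1))\min(a,1)^{-3/4}\delta_N$. For large $N$ this is impossible if
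$$\theta\in\Theta\big((1+\gamma)\min(a,1)^{-3/4}\delta_N\big).$$
For such $\theta$ we thus have $\widehat\pi\in\Pi(\theta)$. By (4) and additivity, $|\widehat f_{kj,\widehat\pi}-f_{kj}|_*\le N^{-c}$. Since $N^{-c}\ll1/\log N\ll\delta_N$, it follows that $\widehat G=G(\theta)$. ∎

### 4.3 The Price of Early Stopping

For $a<1$ the preceding proof loses the factor $a^{-3/4}$. This loss belongs to the estimator.

**Theorem 2.** Let $0<a<1$.

1. Part 2 of Theorem 1 holds with $a^{-3/4}\delta_N$ in place of $\delta_N$.
2. There are models $\theta_N\in\Theta((1-\gamma)a^{-3/4}\delta_N)$ with a single edge for which $\mathbb P_{\theta_N}(\widehat\pi\in\Pi(\theta_N))\to0$.

**Remark 2.** If $N_*(\delta)$ is the optimal sample size of Remark 1, then boosting with $N^a$ steps needs $N_*(\delta)^{1/a+o(1)}$ observations. Kertel and Klein use $a=(C_u+C_d+1/2)/(4C_d+4)$ with $0<C_u<C_d$, so $a<1/2$. Their theorem concerns a fixed model and is not contradicted. The exponent $a=1$ is also the one that is optimal for regression (Wei et al., 2017).

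Part 1 was proved in Section 4.2.3. For part 2 we build a nearly linear model in which the shrinkage bias decides between the two directions.

Choose $\sigma\in(\sigma_-,\sigma_+)$ and $a'\in(a,1)$ such that
$$\kappa(\sigma)(a')^{-3/4}>(1-\gamma)\kappa(\sigma_-)a^{-3/4}.$$
Write $\rho(s),\mu_n(s),c_n(s)$ for the quantities of Section 3.2 at standard deviation $s$, and put
$$J(s)=\Big\lceil\frac{a'\log N}{\log(1/\rho(s))}\Big\rceil,\qquad \mathsf B(s)=\sum_{n\le J(s)}c_n(s)^2\,\psi(\mu_n(s)).$$
This is the population squared bias of boosting for the truncated identity function. It oscillates rapidly in $s$.

**Lemma 6.** There are sequences $s_1,s_2\to\sigma$ and constants $L_1>L_2>0$ such that $m\,\mathsf B(s_j)/\sqrt{\log m}\to L_j$ for $j=1,2$.

Let $\theta_N$ have the single edge $f_{21}=u_{J(s_1)}$, constructed at standard deviation $s_1$, and let $b=b_{J(s_1)}$. Set $\sigma_1=s_1$, $\sigma_2^2=s_2^2-b^2s_1^2$ and $\sigma_k=\sigma$ for $k\ge3$. By Lemma 3, $\theta_N\in\Theta((1-\gamma)a^{-3/4}\delta_N)$ for large $N$.

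**Lemma 7.** Let $\widehat\Sigma=N^{-1}\sum_i\mathbf x_i\mathbf x_i^\top$, and let $j$ be whichever of the nodes $1,2$ comes first in $\pi$. Under $\theta_N$,
$$\widehat S(\pi)=\log\det\widehat\Sigma+(1+o_{\mathbb P}(1))\frac{b^2}{\sigma^2}\mathsf B(s_j)+O_{\mathbb P}(m^{-1}N^{-c}).$$

Both lemmas are proved in Appendix D.

*Proof of Theorem 2, part 2.* The first term in Lemma 7 does not depend on $\pi$. The second has exact order $(m\log N)^{-1}$ and dominates the third. Since $L_1>L_2$, with probability tending to one every minimizer places node 2 before node 1. ∎

### 4.4 Estimation without a Strength Condition

The ordering cannot be recovered uniformly over all of $\Theta$. The structural functions, and hence the direct causal effects, can.

**Theorem 3.**

1. For every $a>0$ there is a $C$ such that, for large $N$,
$$\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\widehat F-F\|_\square>C(\log N)^{-3/4}\big)\le C/N.$$
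2. Every estimator $\widetilde F$ satisfies
$$\liminf_{N\to\infty}\ \sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\widetilde F-F\|_\square\ge(1-\gamma)\delta_N/2\big)\ge1-\frac1{p!}.$$

By (4), the logarithmic rate is due entirely to the unknown ordering.

For part 1 we cannot simply delete the weak edge found in Proposition 1 and repeat, because a deletion may move the law by far more than $\eta_N$. Instead we make the edge exactly linear and then reverse it. Reversals of linear edges are due, in this setting, to Rothenhäusler et al. (2018).

**Proposition 3.** Let $\theta\in\Theta$, and let $Q$ be a Gaussian SEM with any ordering $\pi$ and $h(P_\theta,Q)\le\eta$, where $\eta$ is small enough. There is a $C$-regular SEM $P'$ with ordering $\pi$, whose components are linear functions plus functions of $H$-norm at most $C$, such that
$$h(P',Q)\le C\eta^c,\qquad\|F'-F\|_\square\le C(\log(1/\eta))^{-3/4}.$$

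*Proof.* Put $\beta=(\log(1/\eta))^{-3/4}$ and relabel the nodes so that $\pi$ is the identity. Call a SEM *admissible* if it is $C$-regular, satisfies the two displayed bounds, and has components $b_{kj}x+g_{kj}(x)$ with $|b_{kj}|\le C\beta$ and $\|g_{kj}\|_H\le C$. The constants may deteriorate in each of the at most $p^2$ operations below. The model $\theta$ is admissible.

Suppose that an admissible SEM has an ordering ending in $s+1,\dots,p$. We construct one whose ordering ends in $s,\dots,p$. Doing so for $s=p,\dots,2$ proves the claim.

*Linearization.* Apply Lemma 4 to the marginals on $V=\{1,\dots,s\}$. For each $k\in V$ that currently comes after $s$, we obtain an affine $\ell_k$ with bounded coefficients and
$$\|g_{ks}-(\ell_k-b_{ks}x)\|_{(\tau)}\le C\eta^c.$$
By Lemma 3, $\ell_k-b_{ks}x$ has slope $O(\beta)$, and hence so does $\ell_k$. Replace each such $f_{ks}$ by $\ell_k$, absorbing its intercept into $\alpha_k$. By Lemma 2, the structural functions change by $O(\eta^c)$ on the cube. The divergence from the old law to the new one is
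$$\sum_k\frac{\mathbb E\,(f_{ks}-\ell_k)(X_s)^2}{2\sigma_k^2}\le C\eta^c,$$
again by Lemma 2. The new SEM is therefore admissible.

*Reversal.* Let $k\in V$ be the immediate successor of $s$. The two equations now read
$$X_s=f_s+\varepsilon_s,\qquad X_k=g+bX_s+\varepsilon_k,$$
where $f_s$ and $g$ depend only on earlier nodes and $b=O(\beta)$. Put $v=\sigma_k^2+b^2\sigma_s^2$. The conditional law of $(X_s,X_k)$ given the earlier nodes is also generated by
$$X_k=g+bf_s+\varepsilon_k',\qquad X_s=f_s+\frac{b\sigma_s^2}{v}(X_k-g-bf_s)+\varepsilon_s',$$
with independent Gaussian errors of variances $v$ and $\sigma_s^2\sigma_k^2/v$.

This swap preserves the joint law, additivity and the form of the components. It changes the structural functions by $O(\beta)$ on the cube. All other equations are untouched, so the remaining successors of $s$ in $V$ still depend linearly on $X_s$. We repeat the swap until $s$ is last in $V$. ∎

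*Proof of Theorem 3.* For part 1, take $Q$ from Proposition 2 with $\pi=\widehat\pi$, and take $P'$ from Proposition 3 with $\eta=\eta_N$. Lemma 5 gives $\|F^Q-F'\|_\square\le N^{-c}$. Hence
$$\|\widehat F-F\|_\square\le pN^{-2}+N^{-c}+C(\log N)^{-3/4}.$$

For part 2, use the models $\theta_\pi$ of Section 4.2.1, with structural functions $F_\pi$. If $\pi\ne\pi'$, then some edge of $\theta_\pi$ is absent from $\theta_{\pi'}$, so $\|F_\pi-F_{\pi'}\|_\square\ge(1-\gamma)\delta_N$. The $p!$ events $\{\|\widetilde F-F_\pi\|_\square<(1-\gamma)\delta_N/2\}$ are thus disjoint, and we conclude as in Section 4.2.1. ∎

## 5 Conclusion

A bound on the Gaussian RKHS norm makes causal discovery uniformly consistent without any separation assumption, but only at the rate $(\log N)^{-3/4}$. The boosting score attains the exact threshold for graph recovery when it is run for $N$ steps. Every smaller power of $N$ misses that threshold by an explicit factor.

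These are worst-case results for fixed $p$ and for exact minimization of the score. They do not cover the greedy component-wise algorithm or the AIC stopping rule of Kertel and Klein. In Theorem 3 the rate is sharp, but we have not determined the optimal constant.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $g(t)=(2/(\pi\varsigma))^{1/4}e^{-t^2/\varsigma}$. Then
$$K(x,x')=\int g(x-t)g(x'-t)\,dt,\qquad\int g=(2\pi\varsigma)^{1/4}.$$
Convolution with $g$ is injective, so $w\mapsto g*w$ is an isometry from $L^2(\mathbb R)$ onto $H$.

Regard this map as an operator $A:L^2(\mathbb R)\to L^2(\varphi_\sigma)$. Its adjoint $A^*e=g*(e\varphi_\sigma)$ is injective. The operator $A^*A$ has trace one, and a Gaussian integral shows that its kernel is proportional to
$$\exp\Big(-\frac{(t-t')^2}{2\varsigma}-\frac{(t+t')^2}{2r^2\varsigma}\Big).$$
Let $\chi_n$ be the orthonormal Hermite functions. Since $r=(1+\rho)/(1-\rho)$, Mehler's formula reads
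$$\sum_n\rho^n\chi_n(t)\chi_n(t')\propto\exp\Big(-\frac{r(t-t')^2}4-\frac{(t+t')^2}{4r}\Big).$$
Thus $A^*A$ has the eigenvalues $\mu_n$ and the eigenfunctions $w_n(t)=q^{-1/2}\chi_n(t/q)$, where $q^2=r\varsigma/2$. The functions $e_n=Aw_n/\sqrt{\mu_n}$ have the stated basis properties.

Multiplying $g*(e_n\varphi_\sigma)=\sqrt{\mu_n}w_n$ by $t$ and integrating gives
$$c_n=(2\pi\varsigma)^{-1/4}q^{3/2}\int t\chi_n(t)\,dt.$$
This vanishes for even $n$. As $\chi_n$ is an eigenfunction of the Fourier transform, for $n=2l+1$ we have
$$\Big(\int t\chi_n(t)\,dt\Big)^2=2\pi\chi_n'(0)^2=4\sqrt\pi\,n\binom{2l}l4^{-l}.$$
This yields the formula for $c_n^2$. Stirling's formula and summation over odd $n$ give $M_J^2\sim\frac13\sqrt{2/\pi}\,\varsigma(rJ)^{3/2}$, which is the last claim. ∎

*Proof of Lemma 2.* Let $t=\sup_{[-1,1]}|g|\le2B$. Then $|g|\ge t/2$ on a subinterval of length $t/(2B)$, so $\nu^2\ge ct^3$.

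In a $B$-regular SEM, $X_j$ has density at most $B$ and $|X_j|\le C(1+\max_k|\varepsilon_k|)$. Splitting the expectation at $|X_j|=L$ gives
$$\mathbb E\,g(X_j)^2\le Ce^{L^2/(2\tau^2)}\nu^2+Ce^{-cL^2}.$$
Take $L^2=2\tau^2\log(1/\nu)$. ∎

## Appendix B. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Write $x=x_s$ and $z_l=x_l-\alpha_l-\sum_{j\ne s}f_{lj}(x_j)$ for $l\ne s$. The map $(x_l)_{l\ne s}\mapsto z$ is a triangular bijection that preserves Lebesgue measure. In these coordinates the densities of $P$ and $Q$ have the form
$$\mathsf p(x,z)=\varphi_{\sigma_s}(x-w(z))\prod_{l\ne s}\varphi_{\sigma_l}(z_l-f_{ls}(x)),\qquad \mathsf q(x,z)=\varphi_t(x-\widetilde w(z))\,\widetilde{\mathsf q}(z).$$
Let $D=\log(\mathsf p/\mathsf q)$, and let $\mathbf 1_k$ be the $k$-th unit vector. The terms in $x^2$ do not depend on $z$. Hence
$$\sigma_k^2\big(D(x,z+\mathbf 1_k)-D(x,z)\big)=f_{ks}(x)-\ell_z(x) \tag{5}$$
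for an affine function $\ell_z$.

If all coordinates of $z$ lie in $[0,2]$, then $|w(z)|\le C$. It follows that $\mathsf p(x,z)\ge c\varphi_{\tau'}(x)$ for some $\tau'=\tau'(B,p)$. Under the additional hypothesis, the product over $l$ is bounded below, and any $\tau'<\sigma_-$ works. Moreover,
$$(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2=\mathsf p\,(1-e^{-D/2})^2\ge\mathsf p\min(1,D^2)/7.$$
We combine this with (5) and average over $z$ with coordinates in $[0,1]$. This yields an affine function $\ell$ with
$$\int\min\{1,(f_{ks}-\ell)^2\}\,\varphi_{\tau'}\le C\eta^2.$$

If $\eta$ is below a small constant, then $|f_{ks}-\ell|<1$ at some point of $[-2,-1]$ and at some point of $[1,2]$. The coefficients of $\ell$ are then bounded, so
$$(f_{ks}-\ell)^2\le C(1+x^2)\min\{1,(f_{ks}-\ell)^2\}.$$
The claim follows since $(1+x^2)\varphi_\tau\le C\varphi_{\tau'}$ for $\tau<\tau'$. For larger $\eta$ take $\ell=0$. ∎

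*Proof of Lemma 5.* Fix $k$, let $z$ collect its predecessors, and put $\Delta=f_k-f_k^Q$. Let $\mathsf p(z)$ and $\mathsf q(z)$ be the marginal densities. The Hellinger affinity $A(z)$ of the two conditional normal laws of $X_k$ satisfies $A(z)^2\le e^{-c\Delta(z)^2}$. Since $\mathsf p\ge c$ on the cube,
$$h(P,Q)^2\ge\int\big(\mathsf p+\mathsf q-2A\sqrt{\mathsf p\mathsf q}\big)\ge\int\mathsf p\,(1-A^2)\ge c\int_{[-1,1]^p}\min(1,\Delta^2).$$

By (3) and Taylor's theorem, $\Delta$ is within $C2^{-d}$ on the cube of a polynomial $\widetilde\Delta$ of degree at most $d$. Let $t$ be the maximum of $|\widetilde\Delta|$ there. By Markov's inequality for polynomials, each partial derivative of $\widetilde\Delta$ is bounded by $d^2t$ on the cube. Hence $|\widetilde\Delta|\ge t/2$ on a subset of volume at least $(2pd^2)^{-p}$. Therefore
$$\min(1,t^2)\le Cd^{2p}\big(h(P,Q)^2+4^{-d}\big),$$
which gives the claim. ∎

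## Appendix C. Proof of Proposition 2

Each event used below fails with probability at most $C/N$, uniformly in $\theta$. Let $v_k=\|\varepsilon_k\|_N^2$. By Gaussian tail bounds we may assume that
$$\sigma_-^2/2\le v_k\le2\sigma_+^2,\qquad|x_{ik}|\le A_N:=1+pR+2\sigma_+\sqrt{\log N}\quad\text{for all }i,k. \tag{6}$$
Then $\widehat\sigma_{k,\pi}\le C$, and $\|\widehat f_{kj,\pi}\|_H\le Cm$ by (1).

**Step 1: discretization.** Let $\|f\|_H\le Cm$. By (3), its Taylor coefficients at zero are bounded by $Cm$. Its Taylor polynomial of degree $d-1$ has error at most
$$Cm\big(2eA_N^2/(\varsigma d)\big)^{d/2}\le N^{-2}/2$$
on $[-A_N,A_N]$, provided that $C_1$ is large. Round the coefficients to multiples of $N^{-2}/(2dA_N^d)$.

This gives a deterministic set $\mathcal G\ni0$ of polynomials with $\log|\mathcal G|\le C\log^3N$. Every $\widehat f_{kj,\pi}$ is within $N^{-2}$ of a member of $\mathcal G$ on $[-A_N,A_N]$. Let $g_{k,\pi}$ be the sum over $j$ of these approximants, and let $t_{k,\pi}$ be its mean squared residual. Then $|\sqrt{t_{k,\pi}}-\widehat\sigma_{k,\pi}|\le pN^{-2}$.

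**Step 2: the residuals are not small.** The laws $P_\theta$ are uniformly tight and have uniformly bounded densities. Hence there is a $t_0>0$ such that
$$P_\theta(|X_k-g(\mathbf X)|\le t_0)\le1/4$$
for every $g$ that does not depend on $x_k$. By Hoeffding's inequality, the mean squared residual of a fixed such $g$ is below $t_0^2/2$ with probability at most $e^{-N/8}$. A union bound over at most $p|\mathcal G|^p$ pairs $(k,g)$ gives $t_{k,\pi}\ge t_0^2/2$ for all $k$ and $\pi$.

**Step 3: the score of a true ordering.** Let $\pi^0\in\Pi(\theta)$. Since $W$ is a contraction,
$$\widehat\sigma_{k,\pi^0}^2=\|W(f_k+\varepsilon_k)\|_N^2\le v_k+2\langle W^2f_k,\varepsilon_k\rangle_N+\|Wf_k\|_N^2 .$$
By (2), the last term is at most $C/m$. Given the predictors, the inner product is centered normal with variance at most $C/(mN)$. We may therefore assume that it is at most $C\sqrt{\log N/(mN)}$. Since $\widehat\pi$ minimizes the score, we obtain
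$$\widehat S(\pi)\le\sum_k\log v_k+C\Big(\frac1m+\frac{\log N}N\Big)\qquad\text{for }\pi\in\Pi(\theta)\cup\{\widehat\pi\}. \tag{7}$$

**Step 4: the likelihood ratio.** For such a $\pi$, let $Q$ have the structural functions $g_{k,\pi}$. Its noise variances $\tau_k^2$ are the numbers $t_{k,\pi}$ rounded up to multiples of $1/N$. Put $L(Q)=\sum_i\log(dP_\theta/dQ)(\mathbf x_i)$. Then
$$\begin{aligned}\frac2NL(Q)&=\sum_k\Big(\log\tau_k^2+\frac{t_{k,\pi}}{\tau_k^2}\Big)-\sum_k\Big(\log\sigma_k^2+\frac{v_k}{\sigma_k^2}\Big)\\&\le\widehat S(\pi)-\sum_k\log v_k+\frac CN .\end{aligned}$$
Here we used Steps 1 and 2 and the inequality $\log\sigma^2+v/\sigma^2\ge1+\log v$. By (7), $L(Q)\le C(N/m+\log N)$.

The SEM $Q$ belongs to a deterministic finite family $\mathcal Q$ with $\log|\mathcal Q|\le C\log^3N$. We finish with the classical square-root likelihood argument (see Wong and Shen, 1995). For fixed $Q\in\mathcal Q$ and $h=h(P_\theta,Q)$,
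$$\mathbb P_\theta\big(L(Q)\le Nh^2-t\big)\le e^{(Nh^2-t)/2}(1-h^2/2)^N\le e^{-t/2}.$$
Take $t=2\log(N|\mathcal Q|)$. By a union bound, $Nh(P_\theta,Q)^2\le L(Q)+C\log^3N$ holds for all $Q\in\mathcal Q$ with probability at least $1-1/N$. ∎

## Appendix D. Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* With $\rho=\rho(\sigma)$, define
$$\Lambda(y)=\sum_{l\in\mathbb Z}y\rho^{2l}\exp(-2\upsilon y\rho^{2l}/\lambda),\qquad y>0.$$
The function $t\mapsto\Lambda(e^t)$ is a periodization of $e^t\exp(-2\upsilon e^t/\lambda)$. The Fourier transform of the latter is $(\lambda/(2\upsilon))^{1-\mathrm i\xi}\,\Gamma(1-\mathrm i\xi)$, which never vanishes. Hence $\Lambda$ is not constant, and we can choose $y_1,y_2$ with $\Lambda(y_1)>\Lambda(y_2)$.

Let $n_0$ be an odd integer within distance one of $\log m/\log(1/\rho)$. As $\rho(s)$ is strictly increasing, $m\mu_{n_0}(s)$ tends to $0$ for fixed $s<\sigma$ and to $\infty$ for fixed $s>\sigma$. The intermediate value theorem gives $s_j\to\sigma$ with $m\mu_{n_0}(s_j)=y_j$.

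Write the odd indices as $n=n_0+2l$. For fixed $l$, the number $m\psi(\mu_n(s_j))$ converges to the $l$-th term of $\Lambda(y_j)$. It is bounded by
$$C\min\{m\mu_n(s_j),\,1/(m\mu_n(s_j))\}\le C\rho(\sigma_+)^{2|l|}.$$
The ratio $c_n(s_j)^2/\sqrt{\log m}$ is bounded for $n\le J(s_j)$. For fixed $l$, it converges to a positive constant that depends on neither $l$ nor $j$. Finally, $n_0\to\infty$ and $J(s_j)-n_0\to\infty$ because $a'>a$. Dominated convergence proves the claim, with $L_j$ proportional to $\Lambda(y_j)$. ∎

*Proof of Lemma 7.* Put $\nu=N^{-a'/2}$ and $s_l=\sigma$ for $l\ge3$. Let $P=P_{\theta_N}$, and let $P^0$ be the Gaussian law obtained by replacing $f_{21}$ with $bx$. Under $P^0$ we have $X_l\sim\mathcal N(0,s_l^2)$ for every $l$. By Lemma 3, $\mathrm{KL}(P\|P^0)\le\nu^2$ for large $N$. In particular, every bounded $g$ satisfies
$$\big|\|g\|_{L^2(P)}-\|g\|_{L^2(P^0)}\big|\le\nu\|g\|_\infty. \tag{8}$$
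Fix $k$ with $S=\varpi_\pi(k)\ne\emptyset$.

**Step 1: empirical and population operators.** Let $T$ and $T'$ be the expectations of $\Phi\otimes\Phi$ under $P^0$ and $P$. We normalize as in Caponnetto and De Vito (2007), setting
$$D=(I+mT)^{-1/2},\qquad E=mD(\widehat T-T)D.$$
By Cauchy–Schwarz, $T\preceq p\bigoplus_{l\in S}T_l$, where $T_l$ is the operator for the single predictor $X_l$. By Lemma 1, $T_l$ has the eigenvalues $\mu_n(s_l)$, with the basis of $H$ given there as eigenvectors. Therefore
$$\mathbb E_{P^0}\|D\Phi\|^2=\operatorname{tr}\big(T(I+mT)^{-1}\big)\le\sum_{l\in S}\sum_n\min\{p\mu_n(s_l),1/m\}\le\frac{C\log N}m .$$
By (8), the same bound holds under $P$. Since $\|D\Phi\|^2\le p$, it follows that
$$\mathbb E\|mD(\widehat T-T')D\|_{\mathrm{HS}}^2\le\frac{m^2}N\,\mathbb E_P\|D\Phi\|^4\le\frac{Cm\log N}N .$$
For a unit vector $u$, the additive function $Du$ is bounded by $\sqrt p$ and has $L^2(P^0)$-norm at most $m^{-1/2}$. Thus (8) gives $\|mD(T'-T)D\|\le C\nu\sqrt m$. Since $a<a'<1$, we conclude that $\|E\|=O_{\mathbb P}(N^{-c})$.

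On the event $\|E\|\le1/2$ we have $(I+m\widehat T)^{-1}=D(I+E)^{-1}D\preceq2D^2$, and this operator is within $2\|E\|$ of $D^2$ in norm. As $1-\omega(t)^{2m}\le\min(1,2mt/\lambda)$, on this event
$$\operatorname{tr}(I-W^2)\le C\operatorname{tr}\big(m\widehat T(I+m\widehat T)^{-1}\big)\le Cm\operatorname{tr}(D\widehat TD)=O_{\mathbb P}(\log N). \tag{9}$$

Next write $m\psi(t)=\Psi(1/(1+mt))$ for $t\in[0,p]$. Since $|\psi'(t)|\le C(1+mt)e^{-cmt}$, the function $\Psi$ is bounded and Lipschitz, uniformly in $m$. Extend it with these properties to a function supported in $[-1,2]$. By Cauchy–Schwarz and Plancherel, its Fourier transform satisfies $\int|\mathcal F\Psi(\xi)||\xi|^{1/3}d\xi\le C$.

Bounded self-adjoint operators obey $\|e^{\mathrm i\xi A}-e^{\mathrm i\xi A'}\|\le\min(2,|\xi|\|A-A'\|)$. Fourier inversion thus gives $\|\Psi(A)-\Psi(A')\|\le C\|A-A'\|^{1/3}$. Applying this to $(I+m\widehat T)^{-1}$ and $D^2$ yields
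$$\|\psi(\widehat T)-\psi(T)\|=O_{\mathbb P}(m^{-1}N^{-c}). \tag{10}$$

**Step 2: comparison with linear least squares.** Under $P^0$, the law of $X_k$ given $\mathbf X_S$ is $\mathcal N(z,v)$, where $z$ is linear in $\mathbf X_S$ and $v\to\sigma^2$. We have $z=0$ unless $k$ is the later of the nodes $1,2$. In that case $z=(1+o(1))bX_j$.

Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance of a law from $\mathcal N(z,v)$ by $2v$ times its KL divergence from $\mathcal N(z,v)$. We apply it conditionally on $\mathbf X_S$, with the quantile coupling, and use the chain rule for KL. Under $P$ this gives
$$X_k=z+\xi,\qquad\xi=\zeta+e,\qquad\mathbb E\,e^2\le C\nu^2,$$
where $\zeta\sim\mathcal N(0,v)$ is independent of $\mathbf X_S$.

Let $\mathbf P$ be the orthogonal projection onto the span of the predictor columns. The mean squared residual of linear least squares is $V_k=\|\xi\|_N^2-\langle\xi,\mathbf P\xi\rangle_N$. Hence
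$$\widehat\sigma_{k,\pi}^2-V_k=\|Wz\|_N^2+2\langle W^2z,\xi\rangle_N-\langle\xi,(I-W^2)\xi\rangle_N+\langle\xi,\mathbf P\xi\rangle_N .$$
If a matrix $0\preceq A\preceq I$ depends only on the predictors, then
$$\langle\xi,A\xi\rangle_N\le2\langle\zeta,A\zeta\rangle_N+2\|e\|_N^2=O_{\mathbb P}(N^{-1}\operatorname{tr}A+\nu^2).$$
By (9), the last two terms of the decomposition are therefore $O_{\mathbb P}(\nu^2)$. The cross term is $O_{\mathbb P}((N^{-1/2}+\nu)\|Wz\|_N)$. We obtain
$$\widehat\sigma_{k,\pi}^2=V_k+\|Wz\|_N^2+O_{\mathbb P}\big(\nu\|Wz\|_N+\nu^2\big). \tag{11}$$

**Step 3: the bias.** Let $k$ be the later of the nodes $1,2$. Put $g=u_J/b_J$, constructed at standard deviation $s_j$ with $J=J(s_j)$. We regard $g$ as the element of $H^S$ whose only nonzero component is the $j$-th.

Under $P^0$ the coordinates in $S$ are independent, and odd functions of $X_j$ have mean zero. Thus $T$ acts as $T_j$ on these functions, and $\langle g,\psi(T)g\rangle=\mathsf B(s_j)\le CM_J^2/m$. By (2) and (10),
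$$\|Wg\|_N^2=\mathsf B(s_j)+O_{\mathbb P}(M_J^2m^{-1}N^{-c}).$$

On $[-A_N,A_N]$ we have $|g(x)-x|\le C\log N$. Lemma 3, (6) and (8) therefore give $\|g-X_j\|_N=O_{\mathbb P}(\nu\log N)$. Absorbing logarithmic factors into $N^{-c}$, we find
$$\|Wz\|_N^2=(1+o(1))b^2\mathsf B(s_j)+O_{\mathbb P}(m^{-1}N^{-c}).$$
In particular, the remainder in (11) is $O_{\mathbb P}(m^{-1}N^{-c})$ for every $k$.

For the first node of $\pi$, set $V_k=\|X_k\|_N^2=\widehat\sigma_{k,\pi}^2$. Every $V_k$ tends to $\sigma^2$ in probability, and Gram–Schmidt orthogonalization gives $\prod_kV_k=\det\widehat\Sigma$. Taking logarithms in (11) and summing over $k$ proves the lemma. ∎

## References

- Bühlmann, P., Peters, J. and Ernest, J. (2014). CAM: Causal additive models, high-dimensional order search and penalized regression. *Ann. Statist.* 42.
- Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98.
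- Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- Jakobsen, M. E., Shah, R. D., Bühlmann, P. and Peters, J. (2022). Structure learning for directed trees. *J. Mach. Learn. Res.* 23.
- Kertel, M. and Klein, N. (2024). Boosting causal additive models. arXiv:2401.06523.
- Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constr. Approx.* 32.
- Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101.
- Peters, J., Mooij, J., Janzing, D. and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *J. Mach. Learn. Res.* 15.
- Raskutti, G., Wainwright, M. J. and Yu, B. (2014). Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *J. Mach. Learn. Res.* 15.
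- Robins, J. M., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90.
- Rolland, P. et al. (2022). Score matching enables causal discovery of nonlinear additive noise models. *ICML*.
- Rothenhäusler, D., Ernest, J. and Bühlmann, P. (2018). Causal inference in partially linear structural equation models. *Ann. Statist.* 46.
- Sokol, A., Maathuis, M. H. and Falkeborg, B. (2014). Quantifying identifiability in independent component analysis. arXiv:1401.7899.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Wei, Y., Yang, F. and Wainwright, M. J. (2017). Early stopping for kernel boosting algorithms: a general analysis with localized complexities. arXiv:1707.01543.
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.
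- Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
- Zhu, H., Williams, C. K. I., Rohwer, R. and Morciniec, M. (1998). Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning*. Springer.
- Zhu, Z., Locatello, F. and Cevher, V. (2023). Sample complexity bounds for score-matching: causal discovery and generative modeling. arXiv:2310.18123.
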